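# On the asymptotic optimality of cross-validation in kernel density estimation for long-range dependent data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stone (1984) showed that least squares cross-validation finds an asymptotically best bandwidth for a random sample from any bounded density. We prove that, for standard second-order kernels and bandwidths in $[1/n,1]$, the unmodified method asymptotically attains the smallest mean integrated squared error in models with dependence of arbitrarily long range. One such model is any function of a stationary Gaussian sequence whose covariances tend to zero, provided the marginal density is bounded. Another is any moving average whose coefficients do not decay exponentially and whose innovations have a polynomially decaying characteristic function. A third is any stationary ergodic sequence with bounded and sufficiently smooth one-step conditional densities. In the Gaussian model we also give a necessary and sufficient condition for cross-validation to match, in probability, the best bandwidth for the sample in hand. The condition always holds when the density has no square integrable second derivative, but it can fail for the lognormal density.

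*Keywords:* Bandwidth selection; Cross-validation; Kernel estimator; Long-range dependence

## 1. Introduction

Consider observations $X_1,\dots,X_n$ from a strictly stationary real sequence with a bounded marginal density $f$, and the estimator

$$f_{n,b}(x)=\frac1n\sum_{j=1}^nK_b(x-X_j),\qquad K_b=b^{-1}K(\cdot/b),\quad b\in I_n:=[1/n,1].\tag{1.1}$$

With $\|\cdot\|$ denoting the $\mathscr L^2$ norm, put $\mathrm{ISE}(b)=\|f_{n,b}-f\|^2$, $\mathrm{MISE}(b)=E\,\mathrm{ISE}(b)$ and $m_n=\min_{I_n}\mathrm{MISE}$. For independent data, $\mathrm{MISE}(b)$ differs by $O(1/n)$ from

$$M(b)=B(b)+\frac{\|K\|^2}{nb},\qquad B(b)=\|K_b*f-f\|^2 .$$

Let $b_n$ minimize $M$ on $I_n$, and put $m_n^0=M(b_n)$. Hall and Hart (1990), for moving averages, and Mielniczuk (1997), under a condition on bivariate densities, obtained

$$\mathrm{MISE}(b)\sim M(b)+\operatorname{Var}(\bar X_n)\|f'\|^2\qquad(n\to\infty,\ b\to0).\tag{1.2}$$

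The bandwidth does not enter the last term, so $b_n$ remains a good choice. But $b_n$ depends on $f$, and (1.2) says nothing about a bandwidth computed from the same dependent data. Can $m_n$ be attained by someone who knows neither $f$ nor the dependence structure?

The standard candidate is the cross-validation bandwidth of Rudemo (1982) and Bowman (1984). This is the smallest minimizer $\hat b$ on $I_n$ of

$$\mathrm{CV}(b)=\|f_{n,b}\|^2-\frac2{n(n-1)}\sum_{j\ne k}K_b(X_j-X_k).\tag{1.3}$$

We study two forms of optimality:

$$E\,\mathrm{ISE}(\hat b)/m_n\to1,\tag{1.4}$$

$$\mathrm{ISE}(\hat b)\big/\min_{I_n}\mathrm{ISE}\to1\quad\text{in probability}.\tag{1.5}$$

For independent data, Stone (1984) proved an almost sure version of (1.5) for every bounded $f$. Hart and Vieu (1990) treated cross-validation under strong mixing, and Lerasle (2011) obtained optimal model selection under other mixing conditions. The closest work on long-range dependence is that of Hall et al. (1995) and Claeskens and Hall (2002). Both papers examine cross-validation for functions of a Gaussian process, using expansions for smooth densities. The first shows that the bandwidth for independent data can remain a good choice under strong dependence. The second shows that long memory makes $\hat b$ more variable and moves the minimizers of ISE and MISE apart.

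Here we prove (1.4) with no rate of decay imposed on the dependence and, in the Gaussian model, with no smoothness imposed on $f$. The usual proofs show that the degenerate part of the double sum in (1.3) is negligible relative to $M(b)$. Under long memory it can exceed $m_n^0$ by a power of $n$. We show that the excess sits at low frequencies, where smoothing has almost no effect, so that it only translates the graph of CV vertically.

The same argument gives a version of (1.2) for individual realizations, uniformly in $b$. It contains an extra term of mean zero, which governs (1.5). The general results are in Section 2. Section 3 applies them to moving averages and to functions of Gaussian sequences.

## 2. Main results

Throughout, $(X_j)_{j\in\mathbb Z}$ is strictly stationary and ergodic, and $f$ is bounded. The kernel $K$ is a continuous symmetric density with finite variance $\mu_2$, and its characteristic function $\omega$ satisfies

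$$|\omega(t)|+|\omega'(t)|\le C(1+t^2)^{-1}.\tag{2.1}$$

The normal, Epanechnikov, biweight and triangular kernels qualify. Constants $c,C>0$ may change from line to line and may depend on $K$ and on the law of the sequence. Integrals over frequencies are taken with respect to $dt/2\pi$, and $\omega_b(t)=\omega(bt)$.

Let $\phi$ be the characteristic function of $X_1$ and $\phi_n$ its empirical version. Put $\eta_j(t)=e^{itX_j}-\phi(t)$ and $\eta=\phi_n-\phi$. With sums over distinct indices in $\{1,\dots,n\}$, define

$$\begin{aligned}
\Gamma_2(s,t)&=n^{-2}\sum E\,\eta_j(s)\eta_k(t),\\
\Gamma_3(s,t)&=n^{-3}\sum E\,\eta_j(s)\eta_j(t)\eta_k(-s)\eta_{k'}(-t),\\
\Gamma_4(s,t)&=n^{-4}\sum E\,\eta_j(s)\eta_k(-s)\eta_{j'}(t)\eta_{k'}(-t).
\end{aligned}$$

Call an even function $q_n\ge0$ an *envelope* if, after some set of $O(n^2)$ index tuples has been omitted from $\Gamma_3$ and $\Gamma_4$, we have for all $s,t$

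$$|\Gamma_2(s,t)|,\ |\Gamma_3(s,t)|\le q_n(s)q_n(t),\qquad|\Gamma_4(s,t)|\le q_n^2(s)q_n^2(t).$$

We use three alternative conditions.

**B1.** The conditional density $g_j$ of $X_j$ given $(X_k)_{k<j}$ exists, is bounded by a nonrandom constant, and satisfies $E\|g_j''\|^2<\infty$.

**B2.** For some $\beta>10$, uniformly in distinct $j_1,\dots,j_4$,

$$\Big|E\exp\Big(i\sum_{u=1}^4t_uX_{j_u}\Big)\Big|\le C\big(1+\max_u|t_u|\big)^{-\beta}.$$

**B3.** The differences $X_j-X_0$, $j\ge1$, have uniformly bounded densities, and there are envelopes such that

$$\lim_{S\to\infty}\limsup_{n\to\infty}\frac1{m_n}\int_{|t|>S}q_n^2=0.$$

Conditions B1 and B2 concern only smoothness and do not limit the range of dependence. Condition B3 is designed for rough densities.

**Theorem 1.** *If one of B1–B3 holds, then (1.4) is true. Under B1 or B2, also $\hat b/b_n\to1$ in probability.*

Write $f\in H^2$ if $\int t^4|\phi|^2<\infty$; this is implied by each of B1 and B2. Define

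$$\xi_n=\frac1n\sum_{j=1}^n\{f''(X_j)-Ef''(X_j)\}\quad\text{if }f\in H^2,\qquad\xi_n=0\quad\text{otherwise}.$$

Put $\rho_n=m_n^0$ when B1 or B2 is used, and $\rho_n=m_n^0+m_n$ when B3 is used.

**Theorem 2.** *If one of B1–B3 holds, there are random variables $\Lambda_n\ge0$ with $m_n\sim m_n^0+E\Lambda_n$ such that*

$$\sup_{b\in I_n}\frac{|\mathrm{ISE}(b)-M(b)-\Lambda_n-\mu_2b^2\xi_n|}{M(b)+\Lambda_n+\rho_n}=o_P(1),\tag{2.2}$$

$$M(\hat b)=m_n^0+o_P(\rho_n).\tag{2.3}$$

*In particular, (1.5) holds if $\rho_n=O_P(m_n^0+\Lambda_n)$ and $\xi_n^2=o_P(m_n^0+\Lambda_n)$.*

**Remark 2.1.** By Jensen's inequality, B1 may be checked by conditioning on a larger $\sigma$-field. Let $\zeta_j$ be i.i.d. with a density in $H^2$. Then B1 holds for $X_j=Y_j+W_j\zeta_j$ if $W_j\ge c$ and $\zeta_j$ is independent of $(Y_j,W_j,X_{j-1},X_{j-2},\dots)$. So Theorem 1 applies to ergodic nonlinear autoregressions and ARCH($\infty$) sequences of this form. It also applies to an arbitrary stationary ergodic signal observed with independent noise $\zeta_j$.

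We begin the proofs with some elementary facts. With $w(t)=\min(t^2,1)$, we have $1-\omega\asymp w$ and $|t\omega'(t)|\le Cw(t)$. Hence

$$B(b)\ge cb^4\quad(b\le1),\qquad m_n^0\ge cn^{-4/5}.\tag{2.4}$$

If $f\notin H^2$, Fatou's lemma gives $B(b)/b^4\to\infty$ as $b\to0$. If $f\in H^2$, then $B(b)\sim Ab^4$ with $A=\mu_2^2\|f''\|^2/4$, and consequently $M(b)/m_n^0\to1$ forces $b/b_n\to1$.

Under B2, expand the products defining $\Gamma_2,\Gamma_3,\Gamma_4$. Each resulting term is bounded by $C(1+\max(|s|,|t|))^{-\beta}$, so $q_n(t)=C(1+|t|)^{-\beta/4}$ is an envelope. By Fourier inversion, the densities of $X_j-X_0$ are uniformly bounded.

Under B1 we instead define $q_n^2=E|\hat g_1-\phi|^2$, where $\hat g_j$ is the characteristic function of $g_j$. As in Wu and Mielniczuk (2002), split $\eta$ into martingale and predictable parts:

$$\eta=\eta^\circ+\eta^*,\qquad\eta^\circ=\frac1n\sum_j\eta_j^\circ,\qquad\eta_j^\circ(t)=e^{itX_j}-\hat g_j(t).$$

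Then $E|\eta^*|^2\le q_n^2$. Under either B1 or B2, $q_n=q$ does not depend on $n$, and $\int(1+t^4)q^2<\infty$.

In all three cases, for every bounded Borel set $F$ and $u\in\mathscr L^2(F)$,

$$E|\eta(t)|^2\le\frac2n+2q_n^2(t),\qquad E\Big|\int_Fu\bar\eta\Big|^2\le C\Big(\frac1n+\int_Fq_n^2\Big)\int_F|u|^2.\tag{2.5}$$

Under B2 or B3, the diagonal terms in the second expectation are controlled by Parseval's identity and the bound on $f$, and the other terms by the bound on $\Gamma_2$. Under B1, use orthogonality and the bound on $g_j$ for $\eta^\circ$, and the Cauchy–Schwarz inequality for $\eta^*$.

The next lemma says that the high frequencies behave, for all bandwidths at once, as they would under independence.

**Lemma 1.** *Assume one of B1–B3. Let $T\ge1$ satisfy*

$$\gamma:=\int_{|t|>T}q_n^2+\frac{T+\log n}n\le\frac12 .$$

*Put $L=\lceil3\log_2n\rceil$, $D=\{T<|t|\le2^LT\}$ and $B^+(b)=\int_{|t|>T}(1-\omega_b)^2|\phi|^2$. There is a random variable $V\ge0$ with $EV\le C\gamma$ such that, for all $b\in I_n$ and $0<\varepsilon<1$,*

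$$\Big|\int_{|t|>T}\kappa(bt)|\eta|^2-\frac1{nb}\int\kappa\Big|\le\frac\varepsilon{nb}+\frac V\varepsilon,\qquad\kappa=\omega,\ \omega^2,\tag{2.6}$$

$$\Big|\int_D\kappa(bt)\phi\bar\eta\Big|\le\varepsilon B^+(b)+\frac V\varepsilon,\qquad\kappa=(1-\omega)^2,\ \omega(1-\omega).\tag{2.7}$$

**Proof.** The variable $V$ will be a constant multiple of the sum of $\gamma$ and the variables of mean $O(\gamma)$ found below. Put $b_*=1/(n\gamma)\in[2/n,1]$. For $b\ge b_*$, the left side of (2.6) is at most

$$C\gamma+C\int_{|t|>T}(1+b_*^2t^2)^{-1}|\eta|^2,$$

which has mean $O(\gamma)$ by (2.5).

Now let $b\le b_*$, and assume first B2 or B3. By (2.1),

$$\int_{|t|>2^LT}|\omega_b|\le C/n\qquad(b\in I_n).\tag{2.8}$$

Since $\big||\eta_j|^2-1\big|\le3|\phi|$, the expression inside the modulus in (2.6) equals

$$U_\kappa(b)+O\big(T/n+n^{-1}b^{-1/2}\big),\tag{2.9}$$

where

$$U_\kappa(b)=n^{-2}\sum_{j\ne k}H_{jk},\qquad H_{jk}=\int_D\kappa(bt)\eta_j(t)\eta_k(-t).$$

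The remainder in (2.9) is at most $C\gamma+C(\gamma/(nb))^{1/2}$, which is of the required form.

Let $\kappa$ be any real even function with $|\kappa(t)|\le C/(1+|t|)$. Let $h$ have Fourier transform $\kappa(bt)1_D(t)$, so that $\|h\|^2\le C/b$. Then

$$H_{jk}=h(X_j-X_k)-h*f(X_j)-h*f(X_k)+E\,h*f(X_1).$$

The differences have bounded densities and $|h*f|\le\|h\|\|f\|$. Thus $EH_{jk}^2\le C/b$.

Expand $EU_\kappa^2(b)$. The terms with two distinct indices, together with the omitted tuples, number $O(n^2)$, and each is at most $Cn^{-4}/b$ in modulus. The remaining terms are integrals of $\Gamma_3$ and $\Gamma_4$. This gives

$$EU_\kappa^2(b)\le\frac C{n^2b}+\frac4n\Big(\int_D|\kappa(bt)|q_n(t)\Big)^2+C\gamma^2.\tag{2.10}$$

The substitution $x=bt$ and Minkowski's integral inequality yield

$$\int_0^\infty\Big(\int_D|\kappa(bt)|q_n(t)\Big)^2db\le C\Big(\int_0^\infty|\kappa(x)|x^{-1/2}dx\Big)^2\int_Dq_n^2\le C\gamma .$$

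Therefore

$$n\int_{1/n}^{b_*}EU_\kappa^2(b)\,db\le C\big(n^{-1}\log n+\gamma+nb_*\gamma^2\big)\le C\gamma .$$

For $\kappa=\omega,\omega^2$, this bound also applies to $\tilde\kappa(t)=t\kappa'(t)$, and $bU_\kappa'(b)=U_{\tilde\kappa}(b)$. Apply the one-dimensional Sobolev inequality to $b^{1/2}U_\kappa(b)$ as a function of $\log b$, on an interval of length at least $\log2$:

$$V_1:=n\sup_{1/n\le b\le b_*}bU_\kappa^2(b)\le Cn\int_{1/n}^{b_*}(U_\kappa^2+U_{\tilde\kappa}^2)\,db .$$

So $EV_1\le C\gamma$ and $|U_\kappa(b)|\le(V_1/(nb))^{1/2}$. This proves (2.6) under B2 or B3.

Under B1, run the argument with $\eta^\circ$ in place of $\eta$. Formula (2.9) is unchanged because $\|g_j\|\le C$. Now $n^2U_\kappa(b)/2$ is the sum over $k$ of the martingale differences

$$\int_D\kappa(bt)\eta_k^\circ(-t)\sum_{j<k}\eta_j^\circ(t).$$

As $g_k$ is bounded, each has variance at most $C\int\kappa^2(bt)E|\sum_{j<k}\eta_j^\circ|^2\le Cn/b$. Hence (2.10) holds with only its first term, and (2.6) follows for $\eta^\circ$.

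The variable $V_2=\int_{|t|>T}|\eta^*|^2$ has mean at most $\gamma$. Passing from $\eta^\circ$ to $\eta$ changes the integral in (2.6) by at most

$$V_2+2\Big(V_2\int_{|t|>T}\omega_b^2|\eta^\circ|^2\Big)^{1/2}.$$

The last integral has just been bounded by $C/(nb)$ plus a variable of mean $O(\gamma)$. This completes the proof of (2.6).

For (2.7), divide $D$ into the sets $D_\ell=\{t_\ell<|t|\le2t_\ell\}$, where $t_\ell=2^\ell T$ and $0\le\ell<L$. Put

$$s_\ell^2=\int_{D_\ell}|\phi|^2,\qquad F_\ell(x)=\int_{x<|t|\le2t_\ell}\phi\bar\eta,\qquad Y_\ell=\frac1{s_\ell}\Big(|F_\ell(t_\ell)|+\int_{t_\ell}^{2t_\ell}|F_\ell(x)|\frac{dx}x\Big),$$

with $Y_\ell=0$ if $s_\ell=0$. These variables do not involve $b$, and $E\sum_\ell Y_\ell^2\le C\gamma$ by (2.5). For the two functions in (2.7) we have $|\kappa(t)|+|t\kappa'(t)|\le Cw(t)$. Hence

$$\Big|\int_{D_\ell}\kappa(bt)\phi\bar\eta\Big|=\Big|\kappa(bt_\ell)F_\ell(t_\ell)+\int_{t_\ell}^{2t_\ell}b\kappa'(bx)F_\ell(x)\,dx\Big|\le Cw(bt_\ell)s_\ell Y_\ell .$$

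Since $\sum_\ell w^2(bt_\ell)s_\ell^2\le CB^+(b)$, the Cauchy–Schwarz inequality gives (2.7). □

**Proof of Theorem 2.** *Step 1: choice of $T$.* Define

$$\Lambda_n=\int_{|t|\le T}|\eta|^2,\qquad\Upsilon_n=\int_{|t|\le T}(1+t^4)|\eta|^2 .$$

We choose $T=T_n\to\infty$ so that

$$\gamma=o(\rho_n),\qquad E\Upsilon_n\to0.\tag{2.11}$$

By ergodicity, $E|\eta(t)|^2\to0$ for each $t$. Under B3 it therefore suffices to let $T\le\log n$ tend to infinity slowly enough.

Under B1 or B2 we have $\int_{|t|>T}q^2=o(T^{-4})$. So $\gamma=o(n^{-4/5})$ if $Tn^{-1/5}\to0$ slowly enough. For this choice, (2.5) and dominated convergence give

$$E\Upsilon_n\le CT^5/n+\int(1+t^4)\min(E|\eta|^2,2q^2)\to0 .$$

In all cases $\rho_n$ is bounded, so $\gamma\to0$ and Lemma 1 applies.

*Step 2: two expansions.* Let $\tilde\phi$ equal $\phi_n$ on $[-T,T]$ and $\phi$ elsewhere. Put

$$\tilde M(b)=\int(1-\omega_b)^2|\tilde\phi|^2+\frac{\|K\|^2}{nb},\qquad J(b)=\operatorname{Re}\int_{|t|\le T}(1-\omega_b)\phi_n\bar\eta .$$

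The triangle inequality and (2.4) give $|\tilde M^{1/2}-M^{1/2}|\le Cb^2\Upsilon_n^{1/2}\le C(M\Upsilon_n)^{1/2}$. Thus

$$E\sup_{I_n}|\tilde M/M-1|\to0.\tag{2.12}$$

Replacing $n(n-1)$ by $n^2$ in (1.3) changes CV by at most $Cn^{-1}\int(1+t^2/n^2)^{-1}|\phi_n|^2$. By (2.5), this has mean $O(T/n)$. The modified criterion has the familiar Fourier form (cf. Chiu, 1991)

$$\int\{(1-\omega_b)^2-1\}|\phi_n|^2+\frac2{nb}\int\omega .$$

Substitute $|\phi_n|^2=|\tilde\phi|^2+1_{\{|t|>T\}}(2\operatorname{Re}\phi\bar\eta+|\eta|^2)$.

For ISE, write $\omega_b\phi_n-\phi$ as $\eta-(1-\omega_b)\phi_n$ on $[-T,T]$, and as $\omega_b\eta-(1-\omega_b)\phi$ elsewhere. Apply (2.8) and Lemma 1, with $\varepsilon$ tending to zero slowly. We obtain numbers $\varepsilon_n\to0$ and variables $R_n\ge0$ with $ER_n=o(\rho_n)$ such that, for all $b\in I_n$,

$$|\mathrm{CV}(b)-\tilde M(b)-W_n|\le\varepsilon_n\tilde M(b)+R_n,\tag{2.13}$$

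$$|\mathrm{ISE}(b)-\tilde M(b)-\Lambda_n+2J(b)|\le\varepsilon_n\tilde M(b)+R_n.\tag{2.14}$$

Here $W_n=-\int|\tilde\phi|^2-2\operatorname{Re}\int_D\phi\bar\eta$ does not depend on $b$.

Define $J_0$ in the same way as $J$, with $\phi$ in place of $\phi_n$. Then $EJ_0(b)=0$ and

$$|J(b)-J_0(b)|\le Cb^2(\Lambda_n\Upsilon_n)^{1/2}.\tag{2.15}$$

Taking expectations in (2.14) gives, uniformly on $I_n$,

$$\mathrm{MISE}(b)=(1+o(1))\{M(b)+E\Lambda_n\}+o(\rho_n).$$

Minimizing over $b$, we get $m_n\sim m_n^0+E\Lambda_n$. In particular, $m_n\to0$ and $\rho_n=O(m_n)$.

*Step 3: the cross term.* In view of (2.12) and (2.14), assertion (2.2) will follow from

$$\sup_{b\in I_n}\frac{|2J(b)+\mu_2b^2\xi_n|}{M(b)+\Lambda_n+\rho_n}=o_P(1).\tag{2.16}$$

By (2.15), we may replace $J$ by $J_0$.

If $f\in H^2$, put $\xi_n^T=-\int_{|t|\le T}t^2\phi\bar\eta$. Apply (2.5) to $u=t^2\phi$ on $\{T<|t|\le S\}$ and let $S\to\infty$. The passage to the limit is valid because $f$ is bounded. We find

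$$E(\xi_n-\xi_n^T)^2\le C\gamma,\qquad E\xi_n^2\le C(E\Lambda_n+\gamma)=O(m_n).$$

Fix $b_0>0$. Whether or not $f\in H^2$, on $b\ge b_0$ the numerator in (2.16) is uniformly $o_P(1)$ and $M(b)\ge cb_0^4$. It remains to consider $b<b_0$.

If $f\in H^2$, dominated convergence gives

$$|2J_0(b)+\mu_2b^2\xi_n^T|\le\delta(b_0)\,b^2\Lambda_n^{1/2},$$

where $\delta(b_0)\to0$ as $b_0\to0$. This proves (2.16) in that case.

If $f\notin H^2$, then B3 is in force. Splitting $J_0$ at a fixed frequency $S$ bounds the ratio in (2.16) by

$$CS^2\sup_{b<b_0}\frac{b^2}{B(b)^{1/2}}+C\Big(\frac1{m_n}\int_{S<|t|\le T}|\eta|^2\Big)^{1/2}.$$

Let $n\to\infty$, then $b_0\to0$, and then $S\to\infty$. The first term vanishes because $B(b)/b^4\to\infty$. The second vanishes in probability by (2.5) and B3.

*Step 4: the selected bandwidth.* Since $\mathrm{CV}(\hat b)\le\mathrm{CV}(b_n)$, relations (2.12) and (2.13) give $E\tilde M(\hat b)\le m_n^0+o(\rho_n)$. Since $M(\hat b)\ge m_n^0$, relation (2.12) also gives $E(m_n^0-\tilde M(\hat b))_+=o(m_n^0)$. Consequently

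$$E|\tilde M(\hat b)-m_n^0|=o(\rho_n),\tag{2.17}$$

and (2.3) follows.

Under the hypotheses of the last assertion, (2.2) and (2.4) show that $\mathrm{ISE}(b)=(1+o_P(1))\{M(b)+\Lambda_n\}$ uniformly on $I_n$. Together with (2.3), this gives (1.5). □

**Proof of Theorem 1.** Under B1 or B2, (2.3) reads $M(\hat b)/m_n^0\to1$ in probability. This gives $\hat b/b_n\to1$.

Under any of the three conditions, if $f\in H^2$ then $\hat b^2-b_n^2=o_P(m_n^{1/2})$. Indeed, along a subsequence on which $m_n^0/m_n$ is bounded below, the preceding argument applies. Along a subsequence on which $m_n^0/m_n\to0$, (2.3) and (2.4) give $\hat b^4+b_n^4=o_P(m_n)$. If $f\notin H^2$, then $\xi_n=0$. In either case, (2.16) implies

$$\{2J(\hat b)+\mu_2b_n^2\xi_n\}/m_n\to0\quad\text{in probability}.$$

This sequence is uniformly integrable. The term $b_n^2\xi_n/m_n$ has bounded second moment. For the other term, $|J(\hat b)|\le(\tilde M(\hat b)\Lambda_n)^{1/2}$, where $\tilde M(\hat b)/m_n$ is uniformly integrable by (2.17) and $E\Lambda_n=O(m_n)$. The Cauchy–Schwarz inequality then gives the claim.

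Combining this with (2.14) and (2.17), we obtain

$$E\big|\mathrm{ISE}(\hat b)-m_n^0-\Lambda_n-\mu_2b_n^2\xi_n\big|=o(m_n).\tag{2.18}$$

As $E\xi_n=0$ and $m_n^0+E\Lambda_n\sim m_n$, (1.4) follows. □

## 3. Corollaries

We turn to the two models studied by Mielniczuk (1997), without the assumption of regular variation. The first is

$$X_j=\mu+\sum_{k\in\mathbb Z}a_k\zeta_{j-k},\tag{3.1}$$

where the $\zeta_k$ are i.i.d. and the series converges almost surely. Part (a) below allows infinite variance, and also the cyclical long memory considered by Ould Haye and Philippe (2011).

**Corollary 1.** *Let (3.1) hold with $|Ee^{it\zeta_0}|\le C(1+|t|)^{-\delta}$ for some $\delta>0$, and with $\limsup_{|k|\to\infty}|a_k|^{1/|k|}=1$.*

(a) *Relation (1.4) holds, and $\hat b/b_n\to1$ in probability.*

(b) *Suppose also that $E\zeta_0=0$, $E\zeta_0^2<\infty$, $a_k=0$ for $k<0$, $a_k\ge0$ for large $k$, $\sum a_k^2<\infty$ and $\sum a_k=\infty$. Then (1.5) holds.*

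**Proof.** (a) The sequence is ergodic and $a_k\to0$. We verify B2 for every $\beta$, which also shows that $f$ and all its derivatives are bounded. A bivariate bound of this kind, for regularly varying coefficients, is due to Giraitis et al. (1996).

Fix an integer $p$. We claim that there is $c>0$ such that, for all distinct $j_1,\dots,j_4$ and all $t$ with $\max|t_u|=1$, at least $p$ of the numbers

$$y_l=\sum_{u=1}^4t_ua_{j_u-l},\qquad l\in\mathbb Z,$$

have modulus at least $c$.

Otherwise, take counterexamples with $c\to0$. After relabelling, translating and passing to a subsequence, we may assume that $j_1=0$, $|t_1|=1$, $t$ converges, and each $j_u$ is either constant or tends to $\pm\infty$. The pointwise limit of $(y_l)$ has fewer than $p$ nonzero terms. It is a nontrivial finite linear combination of distinct translates of $(a_{-l})$. Thus $(a_k)$ satisfies a linear recurrence with constant coefficients for all large $|k|$. A solution of such a recurrence that tends to zero does so exponentially fast, contrary to the hypothesis.

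The claim and the independence of the $\zeta_l$ bound the joint characteristic function by $C(1+\max|t_u|)^{-p\delta}$. So Theorem 1 applies.

(b) Put $s_n^2=\operatorname{Var}\bar X_n$. The assumptions imply $ns_n^2\to\infty$. We need a simple form of the reduction principle of Ho and Hsing (1997): if $g,g',g''$ are bounded, then

$$E\Big|\frac1n\sum_{j=1}^n\{g(X_j)-Eg(X_j)\}-(\bar X_n-\mu)Eg'(X_1)\Big|^2=o(s_n^2).\tag{3.2}$$

To prove it, put $h(x)=g(x)-xEg'(X_1)$, $Y_k=\sum_{l\ge k}a_l\zeta_{k-l}$ and $h_k(x)=Eh(X_k-Y_k+x)$. The functions $h_k'$ are uniformly bounded and uniformly Lipschitz, and $h_k'(0)\to0$.

Let $Y_k^*$ be $Y_k$ with $\zeta_0$ replaced by an independent copy, and let $\mathscr F_l=\sigma(\zeta_j:j\le l)$. Then

$$E(h(X_k)\mid\mathscr F_0)-E(h(X_k)\mid\mathscr F_{-1})=E(h_k(Y_k)-h_k(Y_k^*)\mid\mathscr F_0).$$

Both $Y_k$ and $Y_k^*$ tend to zero in probability. By the mean value theorem and dominated convergence, the $L^2$ norm of this difference is at most $\varepsilon a_k+C_\varepsilon1_{\{k\le k_\varepsilon\}}$, for each $\varepsilon>0$ and all $k\ge0$. Orthogonality of martingale differences now gives

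$$\operatorname{Var}\Big(\frac1n\sum_jh(X_j)\Big)\le C\varepsilon^2s_n^2+C_\varepsilon'/n,$$

which proves (3.2).

Take $g=f''$. Since $\int f'''f=0$, we get $\xi_n=o_P(s_n)$. Next take $g(x)=e^{itx}$, for which the estimates are uniform in $|t|\le1$. This gives

$$\Lambda_n\ge\int_{|t|\le1}|\eta|^2=c(\bar X_n-\mu)^2+o_P(s_n^2).$$

Standardized partial sums of a moving average with i.i.d. innovations of finite variance are asymptotically normal whenever the variance of the sums diverges (Ibragimov and Linnik, 1971, Theorem 18.6.5). Hence $s_n^2=O_P(\Lambda_n)$, and Theorem 2 applies with $\rho_n=m_n^0$. □

In the second model, $X_j=G(Z_j)$. Here $G$ is any Borel function, and $(Z_j)$ is a stationary Gaussian sequence with mean zero, unit variance and covariance function $r$. Let $h_p$ be the orthonormal Hermite polynomials, and put

$$\psi_p(x)=f(x)E(h_p(Z_1)\mid X_1=x),\qquad\sigma_p^2=n^{-2}\sum_{j,k=1}^nr(j-k)^p .$$

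The set $\mathscr P=\{p\ge1:\|\psi_p\|>0\}$ contains an even number. Otherwise $X_1$ would be independent of $|Z_1|$. That is impossible, since $X_1$ has a density but takes at most two values given $|Z_1|$. Let $d$ be the smallest even element of $\mathscr P$.

**Corollary 2.** *Suppose that $r(j)\to0$ and that $X_1=G(Z_1)$ has a bounded density.*

(a) *We have*

$$E\,\mathrm{ISE}(\hat b)\sim m_n\sim m_n^0+\sum_{p=1}^d\sigma_p^2\|\psi_p\|^2 .$$

(b) *If $f\notin H^2$, then (1.5) holds. If $f\in H^2$, then (1.5) holds if and only if*

$$\sum_{p=1}^d\sigma_p^2\Big(\int f''\psi_p\,dx\Big)^2=o(m_n).\tag{3.3}$$

**Proof.** *Step 1: preliminaries.* Since $r(j)\to0$, the sequence is ergodic and $r_*:=\sup_{j\ne0}|r(j)|<1$. Let $c_p$ be the Fourier transform of $\psi_p$. Then

$$\eta_j(t)=\sum_{p\ge1}c_p(t)h_p(Z_j),\qquad\sum_{p\ge1}|c_p(t)|^2\le1,\qquad\int|c_p|^2\le\sup f .$$

For $j\ne0$, the characteristic function of $X_j-X_0$ is $|\phi|^2+\sum_pr(j)^p|c_p|^2$. Its $\mathscr L^1$ norm is bounded in $j$, which gives the first part of B3.

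For $p\ge d$ we have $\sigma_p\le\sigma_d$. So $\sigma:=\sup_{p\in\mathscr P}\sigma_p$ is attained at some $p\le d$. From $\mathrm{MISE}(b)\ge cb^4+\sigma_p^2\int\omega_b^2|c_p|^2$ we obtain

$$1/n\le\sigma_d^2\le\sigma^2\le Cm_n.\tag{3.4}$$

We shall also use

$$\frac1n\sum_{|l|<n}r(l)^d\le4\sigma_d^2.\tag{3.5}$$

To see this, note that the left side is at most four times the value of $\sigma_d^2$ for sample size $2n$. By stationarity and the triangle inequality, that value does not exceed the one for sample size $n$.

Choose $\lambda<1$ and $0<\tau\le1/3$ with $r_*<\lambda(1-2\tau)$. Put $Q^2=\sum_{p\ge1}\lambda^p|c_p|^2$, so that $\int Q^2<\infty$. We show that $C\sigma Q$ is an envelope. By (3.4), this will establish B3.

*Step 2: expansion in graphs.* Call indices $j,k$ *close* if $|r(j-k)|>\lambda\tau/2$. Each index is close to boundedly many others. Retain the tuples of distinct indices that contain at most one close pair. Only $O(n^2)$ tuples of distinct indices are omitted.

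For a tuple $(j_u)$ of length two, three or four, write $r_{uv}=r(j_u-j_v)$. The diagram formula (see Taqqu, 1977) states that

$$E\prod_uh_{p_u}(Z_{j_u})=\sum_\nu N(\nu)\prod_{u<v}r_{uv}^{\nu_{uv}},\qquad N(\nu)^2=\prod_u\frac{p_u!}{\prod_{v\ne u}\nu_{uv}!}.$$

The sum is over loopless multigraphs with edge multiplicities $\nu_{uv}$ and degrees $p_u$. Write $|\nu|=\sum_{u<v}\nu_{uv}$.

For a retained tuple, put $\pi_{uv}=1-2\tau$ on the close pair, if there is one, and $\pi_{uv}=\tau$ on the other pairs. Since $\sum_{v\ne u}\pi_{uv}\le1$, the multinomial theorem gives $N(\nu)\le\prod_{u<v}\pi_{uv}^{-\nu_{uv}}$. Hence

$$N(\nu)\lambda^{-|\nu|}\prod_{u<v}|r_{uv}|^{\nu_{uv}}\le\prod_{u<v}x_{uv}^{\nu_{uv}},\qquad x_{uv}:=\frac{|r_{uv}|}{\lambda\pi_{uv}}\le\min(x_*,C|r_{uv}|),\tag{3.6}$$

with a constant $x_*<1$.

It follows that, on retained tuples, the expectation of a product of bounded functions can be computed termwise from their Hermite series. Indeed, the resulting identity holds for polynomials, and by (3.6) both sides are continuous in each factor in the Gaussian $L^4$ norm.

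Let $\Pi(\nu)$ be the sum of $\prod r_{uv}^{\nu_{uv}}$ over retained tuples, divided by $n^2$, $n^3$ or $n^4$ according to their length. We have $|c_p|\le\lambda^{-p/2}Q$, and the Hermite coefficients of $\eta_j(s)\eta_j(t)$ are bounded by $4$. So it suffices to bound

$$\sum_\nu N(\nu)\lambda^{-|\nu|}|\Pi(\nu)|\tag{3.7}$$

by $C\sigma^2$ for $\Gamma_2$ and $\Gamma_3$, and by $C\sigma^4$ for $\Gamma_4$. In the first two cases, two specified vertices have degrees in $\mathscr P$. In the last case all four do.

*Step 3: bounds for the graphs.* Absolute values alone are too crude when $r$ oscillates, so we first record a bound that retains cancellation.

Regard the $Z_j$ as unit vectors in a Hilbert space. Then $\prod r_{uv}^{\nu_{uv}}$ is the contraction of the tensors $Z_{j_u}^{\otimes p_u}$ along the edges of $\nu$. By the Cauchy–Schwarz inequality, applied one vertex at a time, a contraction along a loopless graph is bounded by the product of the Hilbert–Schmidt norms. The norm of $n^{-1}\sum_jZ_j^{\otimes p}$ is $\sigma_p$. Thus, for any set $\mathscr U$ of vertices and with the other indices fixed,

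$$\Big|n^{-|\mathscr U|}\sum_{1\le j_u\le n,\ u\in\mathscr U}\ \prod_{u<v}r_{uv}^{\nu_{uv}}\Big|\le\prod_{u\in\mathscr U}\sigma_{p_u}.\tag{3.8}$$

Suppose that $\mathscr U$ consists of two vertices with degrees in $\mathscr P$ and that the fixed indices are distinct. Restricting to retained tuples removes $O(n)$ terms, so

$$\Big|n^{-2}\sum_{j_u,\ u\in\mathscr U:\ \text{tuple retained}}\ \prod_{u<v}r_{uv}^{\nu_{uv}}\Big|\le\sigma^2+C/n\le C\sigma^2.\tag{3.9}$$

Call a pair of vertices *heavy* if $\nu_{uv}\ge d$. For $\Gamma_2$ and $\Gamma_3$, there are finitely many graphs without a heavy pair, and (3.9) applies to each. By (3.6), the other graphs contribute to (3.7) at most the average of $C\sum_{u<v}r_{uv}^d$. This is $O(\sigma_d^2)$.

For $\Gamma_4$ there are three cases.

(i) *At least two heavy pairs.* By (3.6), the contribution is bounded by a finite sum of averages of $Cr_{uv}^dr_{u'v'}^d$, with $\{u,v\}\ne\{u',v'\}$. By (3.5), this is $O(\sigma_d^4)$.

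(ii) *Exactly one heavy pair, of multiplicity $l$.* For each $l$ there are boundedly many graphs, and $N(\nu)\le Cl^C$. Delete the edges of the heavy pair and apply (3.9) to the other two vertices. This gives $|\Pi(\nu)|\le C\sigma^2\sigma_d^2r_*^{l-d}$. As $r_*<\lambda$, the total contribution is $O(\sigma^4)$.

(iii) *No heavy pair.* There are finitely many graphs. By (3.8), the average over all quadruples is at most $\sigma^4$ in modulus. Outside a set of $O(n^2)$ quadruples, the indicator of not being retained equals $\sum_{u<v}1_{\{j_u=j_v\}}$. Each of these six indicators contributes at most $\sigma^2/n$, by (3.8) for the other two vertices. Hence $|\Pi(\nu)|\le\sigma^4+6\sigma^2/n+C/n^2\le C\sigma^4$.

This proves B3, and hence (1.4).

*Step 4: identification of $\Lambda_n$ and $\xi_n$.* Put $S_p=n^{-1}\sum_jh_p(Z_j)$. These variables are orthogonal, and $ES_p^2=\sigma_p^2$. For each $\varepsilon>0$,

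$$\delta_n:=n^{-2}\sum_{j,k}|r(j-k)|^{d+1}\le\varepsilon\sigma_d^2+C_\varepsilon/n,$$

so $\delta_n=o(m_n)$. Moreover,

$$E\int\Big|\eta1_{[-T,T]}-\sum_{p=1}^dS_pc_p\Big|^2\le\sum_{p=1}^d\sigma_p^2\int_{|t|>T}|c_p|^2+\frac Tn+C\delta_n=o(m_n).$$

Therefore $E|\Lambda_n-\Lambda_n^*|=o(m_n)$, where $\Lambda_n^*=\|\sum_{p=1}^dS_p\psi_p\|^2$. This completes (a).

If $f\in H^2$, the Hermite coefficients of $f''(G(\cdot))$ are $\alpha_p=\int f''\psi_p\,dx$, and

$$E\Big(\xi_n-\sum_{p=1}^d\alpha_pS_p\Big)^2\le C\delta_n=o(m_n).\tag{3.10}$$

*Step 5: proof of (b).* A nonzero polynomial $Y$ of degree at most $k$ in jointly Gaussian variables satisfies

$$EY^4\le9^k(EY^2)^2,\qquad P(|Y|\le\varepsilon E|Y|)\le C_k\varepsilon^{1/k}.$$

See Janson (1997, Chapter 5) and Carbery and Wright (2001, Theorem 8), respectively.

The second inequality, applied to $\Lambda_n^*$, gives $m_n=O_P(m_n^0+\Lambda_n)$. If $f\notin H^2$, or if (3.3) holds, then $\xi_n^2=o_P(m_n)$. So (1.5) follows from Theorem 2.

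Conversely, let $f\in H^2$, and suppose that the left side of (3.3) is at least $cm_n$ along a subsequence. The polynomial $Y=\sum_{p=1}^d\alpha_pS_p$ is centred. Its fourth moment bound gives $E\max(-Y,0)=E|Y|/2\ge c(EY^2)^{1/2}$. By the Paley–Zygmund inequality and (3.10), there is $c_0>0$ such that

$$P(\xi_n\le-c_0m_n^{1/2})\ge c_0$$

for all large $n$ in the subsequence.

Let $x_n\sim b_n^2$ minimize $Ax^2+\|K\|^2/(n\sqrt x)$. On $x\ge x_n$, the second derivative of this function is at most $5A$. Fix $y>0$ and define $b'$ by $b'^2=x_n+ym_n^{1/2}$. Then $M(b')\le m_n^0+3Ay^2m_n+o(m_n)$. Relations (2.2) and (2.18) yield

$$\mathrm{ISE}(\hat b)-\mathrm{ISE}(b')\ge-\mu_2ym_n^{1/2}\xi_n-3Ay^2m_n+o_P(m_n).$$

For small $y$, this exceeds a fixed positive multiple of $m_n$ with probability bounded away from zero. Since $\mathrm{ISE}(\hat b)=O_P(m_n)$, (1.5) fails. □

**Remark 3.1.** In Corollary 2, let $G$ be monotone and $r(j)=L(j)j^{-\theta}$, with $0<\theta<1$ and $L$ slowly varying, as in Mielniczuk (1997). Then $1\in\mathscr P$, $\sigma_1^2\asymp L(n)n^{-\theta}$ and $\sigma_p=o(\sigma_1)$ for $p\ge2$. Hence (1.5) fails exactly when all three of the following hold:

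$$f\in H^2,\qquad E\{Z_1f''(X_1)\}\ne0,\qquad L(n)n^{4/5-\theta}\not\to0 .$$

For $G(z)=e^z$, the expectation is a positive multiple of $E(W^3+3W^2+W)=9/8$, where $W$ is normal with mean $-3/2$ and variance $1/2$. Thus, for lognormal data with $\theta<4/5$, (1.4) is true and (1.5) is false. The best bandwidth for the realized sample uses the bias to cancel part of the stochastic error. Claeskens and Hall (2002) found that long memory affects ISE and MISE differently. Condition (3.3) determines when the difference costs cross-validation a fixed fraction of the error.

**Remark 3.2.** The assumption $r(j)\to0$ in Corollary 2 cannot be weakened to ergodicity. Take the normal kernel and $G(z)=z$. Let the spectral measure be the symmetrized law of $2\pi\sum_l\epsilon_l2^{-l!}$ modulo $2\pi$, where the $\epsilon_l$ are independent and uniform on $\{0,1\}$. This measure has no atoms, so the Gaussian sequence is ergodic, and therefore $m_n\to0$.

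Put $p=2^{k!}$ and $n=p^3$. Then $1-r(p)\le Cp^{-2k}$. With probability tending to one as $k\to\infty$, any two of $X_1,\dots,X_n$ whose indices are congruent modulo $p$ lie within $1/n$ of each other. On this event $\|f_{n,b}\|^2\ge c/(pb)$ on $I_n$. Since $\omega^2\le\omega$, we also have

$$\mathrm{CV}(1/n)\le-K(1)n/p+2K(0).$$

On the other hand, $\mathrm{CV}(b)\ge-2K(0)/b$ for all $b$. It follows that $\hat b\le Cp^{-2}$ and $\|f_{n,\hat b}\|^2\ge cp\to\infty$. For this sequence the cross-validated estimator is not even consistent.
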